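\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}~}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{A Short Proof of the Li--Chen Sufficient Condition for\\ Robust Consensus over Stochastic Uncertain Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits mean square consensus of identical, stabilizable, single-input discrete-time linear agents on a connected undirected graph whose links carry independent multiplicative white noises. Li and Chen gave a sufficient condition in terms of the extreme nonzero Laplacian eigenvalues, the noise variances, and the Mahler measure of the agents. Their proof quotes the solvability threshold of a modified algebraic Riccati equation. We prove their theorem in full, the solvability included, by elementary linear algebra and compactness. If the Riccati iteration diverged, one determinant inequality for its limiting direction would contradict the bound on the Mahler measure. Consensus then follows by completing a square and computing a variance. The argument also covers leader-follower graphs with undirected links among the followers and, under a corrected condition, uncertain input channels.
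\end{abstract}

\noindent{\it Key words:} Consensus, multiplicative noise, modified Riccati equation, Mahler measure.

\section{Introduction}

In a consensus problem, a group of agents must reach a common trajectory although each of them hears only its neighbors \cite{olfati}. For unstable discrete-time agents, connectivity of the network is not enough. With ideal channels, a single input, and an undirected graph, the instability that a common static gain can overcome is determined by the eigenratio of the Laplacian \cite{you}. The relevant measure of instability is the Mahler measure $M(A)$, the product of the moduli of the unstable eigenvalues of an agent. The same quantity governs the stabilization of a single plant over a rate-limited or fading channel \cite{nair,elia}.

Li and Chen \cite{lichen} combined the two constraints. Their main theorem (Theorem~4 in the arXiv version) concerns stabilizable single-input agents on a connected undirected graph, with independent multiplicative white noises on the links. It states that mean square consensus is attainable if
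\[
(\alpha\lambda-1)^2+\alpha^2\sigma_{\max}^2\lambda<1/M(A)^2
\]
at the smallest and largest nonzero Laplacian eigenvalues $\lambda$. Here $\alpha$ is the coupling strength and $\sigma_{\max}^2$ is the largest total noise variance on a link. The theorem also supplies the gain, through the unique positive definite solution of a modified algebraic Riccati equation (MARE).

In this paper we give a short and self-contained proof of that theorem. The main simplification concerns the solvability of the MARE. This is the step that accounts for the Mahler measure, and it is quoted in \cite{lichen} from \cite{schenato}. We show that a divergent Riccati iteration would produce a matrix inequality
\[
I\le \bar A^TS\bar A,\qquad \det S=\delta^2,\qquad |\det\bar A|\le M(A),
\]
where $\delta$ is the parameter of the MARE. This is impossible when $\delta^2M(A)^2<1$. The argument needs no auxiliary control problem and no splitting of $A$ into stable and unstable parts. Eigenvalues on the unit circle and uncontrollable stable modes require no separate treatment.

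The network part becomes shorter as well. Completing a square agent by agent reduces it to a variance estimate for $N$ scalar inputs. This replaces the Kronecker-product model, the orthogonal reduction of that model, the matrix criterion for mean square stability, and the incidence-matrix factorization used in \cite{lichen}.

The closest works on consensus, besides \cite{lichen}, are \cite{xuxiao,xumo}. They treat nonidentical fading or lossy links through the edge Laplacian, and they also quote the Riccati threshold. The derivations of that threshold known to us proceed in two stages. An $H_2$ or $H_\infty$ optimization, whose value is computed in terms of $M(A)$, first provides a feasible gain \cite{elia,fuxie}. That gain is then used to bound the Riccati iteration \cite{sinopoli,schenato}. General solvability criteria, based on cone-invariant operators, are developed in \cite{zhengqiu}.

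Several of our ingredients are borrowed. The Lyapunov function and the use of convexity in $\lambda$ are those of \cite{lichen}. The monotone iteration is standard \cite{sinopoli}, and the scaling proof of uniqueness goes back to Krasnosel'skii \cite{kras}. Examining a monotone map at infinity is a familiar device of nonlinear Perron--Frobenius theory \cite{gaubert}. Determinants and volumes are the usual tools for proving that bounds involving $M(A)$ are \emph{necessary} \cite{nair,you,xumo}. Our contribution is to obtain \emph{sufficiency} by applying such an estimate to the limiting direction of the iteration, an argument that we have not seen elsewhere.

Section~\ref{s2} fixes the notation and Section~\ref{s3} describes the model. The proof is given in Section~\ref{s4a} and is adapted to leader-follower graphs in Section~\ref{s4b}. Section~\ref{s5} deals with uncertain input channels, Section~\ref{s6} works out an example, and Section~\ref{s7} concludes.

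\section{Mathematical Preliminaries}\label{s2}

\subsection{Notations}

For symmetric matrices, $X\le Y$ (resp.\ $X<Y$) means that $Y-X$ is positive semidefinite (resp.\ definite). We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $\|x\|_X^2=x^TXx$ for $X\ge0$. The all-ones vector is $\mathbf 1$. If $A\in\R^{n\times n}$ has eigenvalues $\mu_1,\dots,\mu_n$, counted with multiplicity, its Mahler measure is
\[
M(A)=\prod_{i=1}^n\max\{1,|\mu_i|\}\ge1.
\]

\subsection{Algebraic Graph Theory}

Let $\mathcal G$ be a graph without loops on the nodes $1,\dots,N$, where $N\ge2$. Put $a_{ij}=1$ if node $i$ receives information from node $j$, and $a_{ij}=0$ otherwise. The Laplacian acts on $y\in\R^N$ by $(\Lap y)_i=\sum_ja_{ij}(y_i-y_j)$. If $\mathcal G$ is undirected, then $\Lap$ is symmetric and
\begin{equation}\label{lap}
y^T\Lap y=\sum_{i<j}a_{ij}(y_i-y_j)^2 .
\end{equation}
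If $\mathcal G$ is also connected, the kernel of $\Lap$ is therefore spanned by $\mathbf 1$. The eigenvalues of $\Lap$ on $\mathbf 1^\perp$ are then its nonzero eigenvalues $0<\lambda_2\le\dots\le\lambda_N$.

\section{Stochastically Perturbed Channels and Problem Formulation}\label{s3}

We work with the model of \cite{lichen}. The agents and the protocol are
\begin{align}
x_i(k+1)&=Ax_i(k)+Bu_i(k),\label{agents}\\
u_i(k)&=\alpha\sum_{j=1}^Na_{ij}[1+\Delta_{ij}(k)]K[x_i(k)-x_j(k)],\qquad i=1,\dots,N,\label{protocol}
\end{align}
with $x_i\in\R^n$, $u_i\in\R$, $\alpha>0$, and $K\in\R^{1\times n}$.

\head{Assumption 1}$(A,B)$ is stabilizable: for some $K_0$, all eigenvalues of $A+BK_0$ lie in the open unit disk.

\head{Assumption 2}The noises $\Delta_{ij}(k)$ are independent across links and times, and $\Delta_{ij}(k)$ has mean zero and variance $\sigma_{ij}^2$. We put $\sigma_{ij}=0$ when $a_{ij}=0$.

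\medskip
The goal is a gain $K$ that achieves \emph{mean square consensus}, meaning that $\E\{\|x_i(k)-x_j(k)\|^2\}\to0$ for all $i,j$ and all initial states. We write $\E_k$ for expectation conditional on the states at time $k$.

If $B=0$, then $A$ is stable by Assumption~1 and every gain achieves consensus. From now on $B\neq0$, as the Riccati equation below requires.

\section{Consensus over Uncertain Communication Channels}\label{s4}

\subsection{Undirected Graphs}\label{s4a}

\head{Assumption 3}$\mathcal G$ is a connected undirected graph.

\medskip
Given $Q>0$ and a real $\delta$ with $\delta^2<1$, the MARE is
\begin{equation}\label{mare}
P=F(P)+Q,\qquad F(X)\triangleq A^TXA-(1-\delta^2)\frac{A^TXBB^TXA}{B^TXB}.
\end{equation}
The map $F$ is defined and continuous on the set of $X\ge0$ with $B^TXB>0$. Minimizing a quadratic in one variable shows that
\[
x^TF(X)x=\delta^2\|Ax\|_X^2+(1-\delta^2)\min_{v\in\R}\|Ax+Bv\|_X^2 .
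\]
Hence $F$ preserves order, $0\le F(X)\le A^TXA$, and $F(tX)=tF(X)$ for $t>0$.

We first prove the result that \cite{lichen} takes from \cite{schenato}.

\begin{lem}\label{lem}
Let Assumption 1 hold, with $0\ne B\in\R^n$. If $Q>0$ and $\delta^2M(A)^2<1$, then the MARE \eqref{mare} has exactly one solution $P>0$.
\end{lem}

\head{Proof}Let $P_0=Q$ and $P_{k+1}=F(P_k)+Q$. Since $P_1\ge P_0$ and $F$ preserves order, the sequence is nondecreasing. Thus
\begin{equation}\label{iter}
P_k\le F(P_k)+Q\le A^TP_kA+Q .
\end{equation}
If the sequence is bounded, it converges to a solution $P\ge Q$.

Suppose instead that $\|P_k\|\to\infty$, and let $X\ge0$, $\|X\|=1$, be a limit point of $P_k/\|P_k\|$. Dividing \eqref{iter} by $\|P_k\|$ gives $X\le A^TXA$. If $XB=0$, we could replace $A$ here by the stable matrix $A+BK_0$ and iterate to get $X=0$. So $B^TXB>0$, the map $F$ is continuous at $X$, and \eqref{iter} also gives $X\le F(X)$.

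Write $X=C^TC$ with $C\in\R^{m\times n}$ of rank $m\ge1$, and let $b=CB/\|CB\|$. Then $X\le F(X)$ reads
\begin{equation}\label{limit}
C^TC\le (CA)^TS(CA),\qquad S=I_m-(1-\delta^2)bb^T,\qquad\det S=\delta^2 .
\end{equation}
In particular $CAx=0$ implies $Cx=0$, so the row space of $CA$ contains that of $C$. As $CA$ has only $m$ rows, the two spaces coincide, and $CA=\bar AC$ for some $\bar A\in\R^{m\times m}$. The matrix $\bar A$ represents the map induced by $A$ on $\R^n/\ker C$. Its eigenvalues, with multiplicity, are therefore among those of $A$. Since $C$ is onto, \eqref{limit} says that $I_m\le\bar A^TS\bar A$. Taking determinants,
\[
1\le\delta^2(\det\bar A)^2\le\delta^2M(A)^2<1 .
\]
This contradiction proves existence.

For uniqueness, let $P,P'>0$ be solutions and let $t$ be the least number with $P\le tP'$. If $t>1$, then $P\le tF(P')+Q=tP'-(t-1)Q<tP'$, contrary to the minimality of $t$. Hence $P\le P'$, and $P=P'$ by symmetry.\done

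\begin{thm}[Li and Chen]\label{main}
Let Assumptions 1--3 hold, and put
\[
\sigma_{\max}^2=\max_{i,j}\{\sigma_{ij}^2+\sigma_{ji}^2\},\qquad
f(\lambda)=(\alpha\lambda-1)^2+\alpha^2\sigma_{\max}^2\lambda .
\]
If $f(\lambda_i)<1/M(A)^2$ for $i=2,N$, then some protocol \eqref{protocol} achieves mean square consensus for the single-input agents \eqref{agents}. Specifically, for any $Q>0$ and any $\delta$ with
\begin{equation}\label{cond}
\max\{f(\lambda_2),f(\lambda_N)\}\le\delta^2<1/M(A)^2,
\end{equation}
one may take $K=-(B^TPB)^{-1}B^TPA$, where $P$ is the unique positive definite solution of \eqref{mare}.
\end{thm}

\head{Proof}Lemma~\ref{lem} provides $P$. Let $r=B^TPB$, so that $B^TPA=-rK$. Completing the square and then using \eqref{mare}, we have for all $x\in\R^n$ and $v\in\R$
\begin{equation}\label{square}
\begin{aligned}
\|Ax+Bv\|_P^2&=\|Ax\|_P^2-r(Kx)^2+r(v-Kx)^2\\
&=\|x\|_P^2-\|x\|_Q^2+r\big[(v-Kx)^2-\delta^2(Kx)^2\big].
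\end{aligned}
\end{equation}
Fix $c\in(0,1)$ with $cP\le Q$. Omitting the time argument when it is $k$, set
\[
\bar x=\frac1N\sum_ix_i,\qquad \xi_i=x_i-\bar x,\qquad y_i=K\xi_i,\qquad V=\sum_i\|\xi_i\|_P^2 .
\]
The mean minimizes the sum of squared distances, so
$V(k+1)\le\sum_i\|x_i(k+1)-A\bar x\|_P^2=\sum_i\|A\xi_i+Bu_i\|_P^2$.
With $u=(u_i)$ and $y=(y_i)$, summing \eqref{square} over the agents yields
\begin{equation}\label{drift}
V(k+1)\le(1-c)V(k)+r\big[\|u-y\|^2-\delta^2\|y\|^2\big].
\end{equation}

By \eqref{protocol}, $u_i=\alpha(\Lap y)_i+\alpha\sum_ja_{ij}\Delta_{ij}(y_i-y_j)$. Variances of independent terms add, so by \eqref{lap},
\begin{equation}\label{var}
\begin{aligned}
\E_k\{\|u-y\|^2\}&=\|(\alpha\Lap-I)y\|^2+\alpha^2\sum_{i<j}a_{ij}(\sigma_{ij}^2+\sigma_{ji}^2)(y_i-y_j)^2\\
&\le y^Tf(\Lap)y\le\delta^2\|y\|^2 .
\end{aligned}
\end{equation}
The last step holds because $y\perp\mathbf 1$ and, by \eqref{cond} and convexity, $f\le\delta^2$ on $[\lambda_2,\lambda_N]$. Now \eqref{drift} and \eqref{var} give $\E\{V(k)\}\le(1-c)^kV(0)\to0$. Since $P>0$ and $x_i-x_j=\xi_i-\xi_j$, mean square consensus follows.\done

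\head{Remark 1}In \eqref{var}, a noise is only ever multiplied by noises entering the same agent. Simultaneous noises at different receivers may therefore be dependent. For instance, the proof applies unchanged when the two directions of each link share one noise, $\Delta_{ij}=\Delta_{ji}$.

\subsection{Leader-follower Graphs}\label{s4b}

The same computation proves \cite[Theorem~5]{lichen}. Let agent~1 be a leader that receives no information, so that $u_1=0$.

\head{Assumption 4}Every follower can be reached from the leader along a directed path, and $a_{ij}=a_{ji}$ for $i,j\ge2$.

\medskip
Let $\Lap_1$ be the symmetric matrix obtained by deleting the first row and column of $\Lap$. For $y=(y_2,\dots,y_N)^T$,
\begin{equation}\label{lap1}
y^T\Lap_1y=\sum_{i\ge2}a_{i1}y_i^2+\sum_{2\le i<j}a_{ij}(y_i-y_j)^2 .
\end{equation}
Thus $\Lap_1>0$ under Assumption~4. Since the first row of $\Lap$ vanishes, the eigenvalues $\lambda_2\le\dots\le\lambda_N$ of $\Lap_1$ are the nonzero eigenvalues of $\Lap$.

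\begin{thm}[Li and Chen]
Theorem~\ref{main} remains true with Assumption 4 in place of Assumption 3 and with
$\tilde\sigma_{\max}^2=\max_{i,j\ge2}\{\sigma_{i1}^2,\ \sigma_{ij}^2+\sigma_{ji}^2\}$
in place of $\sigma_{\max}^2$.
\end{thm}

\head{Proof}Put $\xi_i=x_i-x_1$ for $i\ge2$, and define $y$ and $V$ from these errors. Then $\xi_i(k+1)=A\xi_i+Bu_i$, so \eqref{drift} holds with $u=(u_2,\dots,u_N)^T$. Moreover,
\[
\E_k\{\|u-y\|^2\}=\|(\alpha\Lap_1-I)y\|^2+\alpha^2\sum_{i\ge2}a_{i1}\sigma_{i1}^2y_i^2
+\alpha^2\!\!\sum_{2\le i<j}\!\!a_{ij}(\sigma_{ij}^2+\sigma_{ji}^2)(y_i-y_j)^2 .
\]
By \eqref{lap1} and convexity, this is at most $y^Tf(\Lap_1)y\le\delta^2\|y\|^2$. Hence $\E\{V(k)\}\to0$ as before.\done

\section{Consensus via Uncertain Input Channels}\label{s5}

When the noise acts on the input of each agent, the protocol becomes
\begin{equation}\label{input}
u_i(k)=\alpha[1+\tilde\Delta_i(k)]\sum_{j=1}^Na_{ij}K[x_i(k)-x_j(k)].
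\end{equation}

\head{Assumption 5}The noises $\tilde\Delta_i(k)$ are independent across agents and times, and $\tilde\Delta_i(k)$ has mean zero and variance $\tilde\sigma_i^2$.

\begin{thm}\label{inputthm}
Let Assumptions 1, 3, and 5 hold, and put $\varrho^2=\max_i\tilde\sigma_i^2$. If
\begin{equation}\label{cond2}
(\alpha\lambda_i-1)^2+\alpha^2\varrho^2\lambda_i^2\le\delta^2<1/M(A)^2,\qquad i=2,N,
\end{equation}
then the protocol \eqref{input}, with $K$ obtained from \eqref{mare} as in Theorem~\ref{main}, achieves mean square consensus for the single-input agents \eqref{agents}.
\end{thm}

\head{Proof}Keep the notation from the proof of Theorem~\ref{main}. Inequality \eqref{drift} holds for any inputs. Now $u_i=\alpha(1+\tilde\Delta_i)(\Lap y)_i$, so by \eqref{cond2} and convexity,
\[
\E_k\{\|u-y\|^2\}\le\|(\alpha\Lap-I)y\|^2+\alpha^2\varrho^2\|\Lap y\|^2\le\delta^2\|y\|^2 .
\]
Again $\E\{V(k)\}\le(1-c)^kV(0)$.\done

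\head{Remark 2}The condition printed in the arXiv version of \cite[Theorem~6]{lichen} has $\varrho^2\lambda_i$ where \eqref{cond2} has $\varrho^2\lambda_i^2$, although the estimate in its proof contains the square. The square cannot be dropped. Take $A=2$, $B=1$, the complete graph on five nodes, $\alpha=1/5$, and $\tilde\sigma_i^2=1$. The printed condition reads $1/5<1/4$ and is satisfied. However, $u_i=(1+\tilde\Delta_i)K\xi_i$, so for every $K$,
\[
\E_k\Big\{\sum_i\xi_i(k+1)^2\Big\}=\Big[(2+K)^2+\frac45K^2\Big]\sum_i\xi_i(k)^2\ge\frac{16}{9}\sum_i\xi_i(k)^2 .
\]
No gain achieves mean square consensus. This does not affect the two theorems of Section~\ref{s4}.

\section{Numerical Example}\label{s6}

The network simulated in \cite{lichen} admits a design that can be checked by hand. It consists of six double integrators on a cycle, with
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad \alpha=\frac14,
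\]
and $\sigma_{ij}^2=3/2$ on every link. Here $\lambda_2=1$, $\lambda_6=4$, $M(A)=1$, and $f(1)=f(4)=3/4$. For $\delta^2=3/4$ and $Q=\mathrm{diag}(1,8)$, the solution of \eqref{mare} and the gain are
\[
P=\begin{bmatrix}9&32\\32&256\end{bmatrix},\qquad K=-\begin{bmatrix}1/8&9/8\end{bmatrix}.
\]
Since $P\le41Q$, the proof of Theorem~\ref{main} gives $\E\{V(k)\}\le(40/41)^kV(0)$.

\section{Conclusions}\label{s7}

We have given a self-contained proof of the sufficient condition of Li and Chen for mean square consensus of single-input linear agents, together with their Riccati design of the gain. The Mahler measure enters only as a bound on the determinant of a quotient of $A$. The graph and the noises enter only through the variance estimate \eqref{var}. Changing that estimate is the main step in treating the leader-follower and input-channel models.

\end{document}
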